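\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Glocal Smoothness in One Phase:\\ A short proof for exact line search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A line search can take advantage of an objective that becomes smoother near its minimum. Fox, Mishkin, Vaswani, and Schmidt quantified this for $\mu$-strongly convex functions that are $L$-smooth everywhere and $L_*$-smooth where the optimality gap is at most $\delta$: gradient descent with exact line search reduces the gap from $\Delta_0$ to $\epsilon$ in $(L/\mu)\log(\Delta_0/\delta)+(L_*/\mu)\log(\delta/\epsilon)$ iterations. Their proof has two phases, compares each with a fixed step size, and needs a separate argument to keep the larger step inside the local region. We give a self-contained proof that integrates the curvature along the step actually taken and sums the result. It uses no phases, comparison steps, or descent lemma. It also yields the bound exactly as displayed, where the earlier proof rounds each term up. The same calculation covers Polyak--\L{}ojasiewicz functions and greedy coordinate descent, and can use the smoothness constants of all sublevel sets at once.
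\end{abstract}

\section{Counting the Steps of an Exact Line Search}\label{sec:intro}

Gradient descent with exact line search minimizes a differentiable function $f:\R^d\to\R$ by repeatedly moving to the best point on the line through the current iterate in the gradient direction,
\begin{equation}\label{eq:gd}
w_{t+1}=w_t-\eta_t\nabla f(w_t),\qquad \eta_t\in\argmin_{\eta} f(w_t-\eta\nabla f(w_t)).
\end{equation}
Following \citet{fox}, we call this method GD(LO), for line optimization. We write $f_*=\inf f$ and $\Delta_t=f(w_t)-f_*$. Since $\eta=0$ is a candidate in \eqref{eq:gd}, the gaps $\Delta_t$ never increase.

The textbook iteration complexity of GD(LO) involves a single Lipschitz constant of the gradient, although the method only encounters the curvature along its path. To capture the difference, \citet{fox} use one global and one local constant.

\begin{definition}[Glocal Smoothness]\label{def:glocal}
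Let $L,L_*,\delta>0$. We call $f$ glocally $(L,L_*,\delta)$-smooth when $\nabla f$ is $L$-Lipschitz on $\R^d$ and $L_*$-Lipschitz on $\{w: f(w)-f_*\le\delta\}$.
\end{definition}

Their main theorem says that $L$ only affects the cost of bringing the gap down to $\delta$, after which $L_*$ takes over. It is natural to prove this by following the iterates into the local region and restarting the analysis there. We find it simpler to assign a cost to each \emph{function value}. With the right cost, every iteration descends through values of total cost at least one, and the iteration complexity is the cost of the interval $[\epsilon,\Delta_0]$.

Section~\ref{sec:related} reviews the existing proof and the ideas that we borrow. Section~\ref{sec:main} states the theorem and proves it. The whole argument is in Sections~\ref{sec:progress} and~\ref{sec:proof}, and uses only the definitions and one-variable calculus. The remaining sections are by-products: Section~\ref{sec:other} weakens the assumptions, and Section~\ref{sec:cd} changes the search direction.

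\section{Why have Two Phases seemed Necessary?}\label{sec:related}

The usual analysis of GD(LO) is indirect. One bounds $f$ above by a quadratic (the descent lemma), evaluates that bound at the step size $1/L$, and notes that the line search does no worse \citep{boyd,karimi}. A quadratic bound has only one curvature, so with two smoothness constants the analysis is run twice.

This is the route of \citet[Theorem~6]{fox}, and it is the simplest proof of their theorem that we know of. The second run raises a difficulty. The bound with curvature $L_*$ is valid only in the local region, so one must first show that the comparison step $1/L_*$ stays there. Applying the sublevel-set analysis of \citet[Chapter~9]{boyd} twice relies on the same fact. \citet[Proposition~7]{fox} prove it by contradiction, using $L_*$-smoothness on the segment that ends at the first stationary point of the search ray. Stopping at that point is an idea of \citet{curry}. We work on the same segment, but read the decrease in $f$ directly from it.

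Curvature bounds that depend on the function value have been studied by several authors. Affine bounds are used by \citet{vaswani25} for the Armijo line search, and by \citet{vaswani26} for steepest descent and Adam. \citet[Corollary~1]{cao} allow a general non-decreasing bound, and deduce a bound on the gradient norm that involves an integral over function values. That result is the nearest relative of our Lemma~\ref{lem:progress}, though it concerns a single point and not the progress of a step. When the curvature is bounded in terms of the gradient norm, \citet{tyurin} integrates the bound along a line to design a step size. Smoothness measured only along the step appears in \citet{mishkin} and \citet{galli}.

Our two devices are classical. Multiplying a second derivative by the first and integrating is the energy argument of mechanics. Bounding each iteration by an integral between consecutive gaps, so that the sum telescopes, is standard in analyses based on the Kurdyka--\L{}ojasiewicz inequality \citep[see][]{bolte}. Our contribution is to combine them for GD(LO). We do not try to sharpen constant factors; for sharp rates under a single smoothness constant, see \citet{deklerk} and \citet{cortild}.

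\section{A One-Phase Analysis}\label{sec:main}

We record both constants of Definition~\ref{def:glocal} in one function of the gap,
\begin{equation}\label{eq:twolevel}
\Lambda(v)=\begin{cases}L_* & \text{if } v\le\delta,\\ L & \text{if } v>\delta.\end{cases}
\end{equation}
In this notation, glocal smoothness gives
\begin{equation}\label{eq:profile}
\norm{\nabla f(x)-\nabla f(y)}\le\Lambda(v)\norm{x-y}\qquad\text{whenever } f(x),f(y)\le f_*+v.
\end{equation}

\subsection{The Iteration Complexity}

Recall that $\mu$-strong convexity, for $\mu>0$, means that $f(y)\ge f(x)+\iprod{\nabla f(x)}{y-x}+\frac{\mu}{2}\norm{y-x}^2$ for all $x$ and $y$. It guarantees that the minimizer in \eqref{eq:gd} exists. Minimizing each side over $y$ gives the Polyak--\L{}ojasiewicz (PL) inequality \citep{polyak},
\begin{equation}\label{eq:pl}
\tfrac12\norm{\nabla f(x)}^2\ge\mu\,(f(x)-f_*).
\end{equation}
The following is the main theorem of \citet{fox}, with their standing assumption on $\delta$ written out.

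\begin{theorem}\label{thm:main}
Let $f$ be $\mu$-strongly convex and glocally $(L,L_*,\delta)$-smooth, and let $\Delta_0>\delta>\epsilon>0$. The iterates \eqref{eq:gd} satisfy $f(w_T)-f_*\le\epsilon$ for every integer
\[
T\ge\frac{L}{\mu}\log\left(\frac{\Delta_0}{\delta}\right)+\frac{L_*}{\mu}\log\left(\frac{\delta}{\epsilon}\right).
\]
\end{theorem}

The right side equals $\int_\epsilon^{\Delta_0}\Lambda(v)/(\mu v)\,dv$. We will show that each iteration uses up at least one unit of this integral.

\subsection{Progress of a Single Line Search}\label{sec:progress}

An exact line search stops only when the slope has vanished. If the curvature is small, the function must fall a long way before this can happen.

\begin{lemma}\label{lem:progress}
Let $f$ be convex and glocally $(L,L_*,\delta)$-smooth. Each step \eqref{eq:gd} with $\nabla f(w_t)\neq0$ satisfies
\begin{equation}\label{eq:progress}
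\tfrac12\norm{\nabla f(w_t)}^2\le\int_{\Delta_{t+1}}^{\Delta_t}\Lambda(v)\,dv.
\end{equation}
\end{lemma}

\begin{proof}
Put $g=\nabla f(w_t)$ and $\phi(s)=f(w_t-sg/\norm{g})-f_*$. This convex function has $\phi'(0)=-\norm{g}$ and is minimized at $r=\eta_t\norm{g}$. Hence $r>0$, $\phi'(r)=0$, and $\phi'\le0$ on $[0,r]$. For $0\le s<s'\le r$ we thus have $\phi(s')\le\phi(s)$, and \eqref{eq:profile} with $v=\phi(s)$ gives
\begin{equation}\label{eq:slope}
|\phi'(s')-\phi'(s)|\le\Lambda(\phi(s))\,(s'-s).
\end{equation}
So $\phi'$ is Lipschitz on $[0,r]$, with $\phi''\le\Lambda(\phi)$ almost everywhere. Multiply by $-\phi'\ge0$, integrate, and substitute $v=\phi(s)$:
\[
\tfrac12\norm{g}^2=\tfrac12\phi'(0)^2-\tfrac12\phi'(r)^2=\int_0^r\phi''\,(-\phi')\,ds\le\int_0^r\Lambda(\phi)\,(-\phi')\,ds=\int_{\Delta_{t+1}}^{\Delta_t}\Lambda(v)\,dv.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

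\begin{proof}
Suppose that $\Delta_T>\epsilon$. For each $t<T$ we then have $\Delta_t>0$, so \eqref{eq:pl} and \eqref{eq:progress} give
\[
\mu\le\frac{\norm{\nabla f(w_t)}^2}{2\Delta_t}\le\int_{\Delta_{t+1}}^{\Delta_t}\frac{\Lambda(v)}{\Delta_t}\,dv\le\int_{\Delta_{t+1}}^{\Delta_t}\frac{\Lambda(v)}{v}\,dv.
\]
Summing over $t<T$,
\[
\mu T\le\int_{\Delta_T}^{\Delta_0}\frac{\Lambda(v)}{v}\,dv<\int_{\epsilon}^{\Delta_0}\frac{\Lambda(v)}{v}\,dv=L\log\left(\frac{\Delta_0}{\delta}\right)+L_*\log\left(\frac{\delta}{\epsilon}\right).
\]
Thus $T$ is below the stated threshold.
\end{proof}

\subsection{Comparing One Phase to Two}

The proof of \citet{fox} combines the classical rate for GD(LO) (their Lemma~5, which rests on the descent lemma), the containment of the step $1/L_*$ (Proposition~7), a local progress bound (Corollary~8), and a five-step argument that joins the phases. None of these is used above. Containment does not arise because we only look between $w_t$ and $w_{t+1}$, where $f$ is decreasing. There is no entry time to track because \eqref{eq:progress} holds whether the step lies above the level $\delta$, lies below it, or crosses it.

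We have not assumed that $f$ is twice differentiable. The proof applies the fundamental theorem of calculus to the Lipschitz function $(\phi')^2$, and even this can be replaced by a Riemann sum. Indeed, with $p=-\phi'$ and $s_i=ir/n$, inequality \eqref{eq:slope} gives
\[
\tfrac12p(s_i)^2-\tfrac12p(s_{i+1})^2\le p(s_i)\big(p(s_i)-p(s_{i+1})\big)\le p(s_i)\,\Lambda(\phi(s_i))\,\frac rn,
\]
and we may sum over $0\le i<n$ and let $n\to\infty$.

The conclusion is also slightly stronger. As \citet{fox} explain, their displayed bound suppresses a ceiling on each of its two terms, while Theorem~\ref{thm:main} holds as written. The gain is at most one iteration, but the comparison method (step size $1/L$, then $1/L_*$) does not achieve it. Take $f(w)=w^2/2$ on $\R$ with the valid constants $L=10$ and $L_*=\mu=1$, and let $(\Delta_0,\delta,\epsilon)=(1,0.99,0.5)$. The threshold is about $0.78$, so $T=1$ is allowed, yet one step of size $1/L$ leaves a gap of $0.81$.

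\section{Weaker Assumptions}\label{sec:other}

The form \eqref{eq:twolevel} of $\Lambda$ mattered only when we evaluated the last integral, and convexity only saved a few lines in Lemma~\ref{lem:progress}. Here we drop both. The proofs for this section are in the appendices.

\subsection{All Sublevel Sets at Once}

\begin{theorem}\label{thm:general}
Let $f$ be continuously differentiable and bounded below, suppose that the minimizers in \eqref{eq:gd} exist, and let $\Delta_0>\epsilon>0$. Let $\Lambda$ be a positive non-decreasing function on $(0,\Delta_0]$ that satisfies \eqref{eq:profile}. Let $G$ be a positive measurable function on $[\epsilon,\Delta_0]$ such that
\begin{equation}\label{eq:G}
\tfrac12\norm{\nabla f(w)}^2\ge G(v)\qquad\text{whenever }\epsilon\le v\le f(w)-f_*\le\Delta_0.
\end{equation}
Then $f(w_T)-f_*\le\epsilon$ for every integer
\[
T\ge\int_\epsilon^{\Delta_0}\frac{\Lambda(v)}{G(v)}\,dv.
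\]
\end{theorem}

Under the PL inequality \eqref{eq:pl} we may take $G(v)=\mu v$. Since we can always assume $L_*\le L$, this extends Theorem~\ref{thm:main} to non-convex PL functions, as in \citet[Section~5.4]{fox}.

Theorem~\ref{thm:general} also removes the need to choose $\delta$. If $\Lambda(v)$ is the smallest constant for which \eqref{eq:profile} holds, then $\Lambda$ lies below every valid two-level function \eqref{eq:twolevel}. The integral is therefore no larger than the bound of Theorem~\ref{thm:main} at the best $\delta$.

\subsection{Logistic Regression}

Consider the loss $f(w)=\sum_{i=1}^n\log(1+\exp(-y_i\iprod{x_i}{w}))$, where $y_i\in\{-1,1\}$ and the $x_i$ are the rows of a non-zero matrix $X$. For this loss, \citet[Proposition~9]{fox} minimize their bound over $\delta$, which leads to three cases and the Lambert $W$ function. Integrating their smoothness estimate gives an elementary bound that is at least as good.

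\begin{corollary}\label{cor:logistic}
Suppose that the logistic loss satisfies \eqref{eq:pl} on $\{w:f(w)\le f(w_0)\}$, that the minimizers in \eqref{eq:gd} exist, and that $\Delta_0>\epsilon>0$. Let $m$ be the point of $[\epsilon,\Delta_0]$ nearest to $\frac14-f_*$. Then $f(w_T)-f_*\le\epsilon$ for every integer
\[
T\ge\frac{\norm{X}^2}{\mu}\left(\frac14\log\left(\frac{\Delta_0}{m}\right)+f_*\log\left(\frac{m}{\epsilon}\right)+m-\epsilon\right).
\]
\end{corollary}

\subsection{Local Strong Convexity}

Other choices of $G$ recover the bounds for locally strongly convex functions in \citet[Sections~5.2 and~5.3]{fox}, with explicit constants and no rounding.

\begin{corollary}\label{cor:local}
Let $f$ be convex, coercive, and glocally $(L,L_*,\delta)$-smooth, with $\Delta_0>\delta>\epsilon>0$. Suppose that $f$ is $\mu_*$-strongly convex on $\{w:f(w)-f_*\le\delta\}$. Let $w_*$ be its minimizer and $R=\max\{\norm{w-w_*}:f(w)\le f(w_0)\}$. Then $f(w_T)-f_*\le\epsilon$ for every integer
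\[
T\ge2LR^2\left(\frac1\delta-\frac1{\Delta_0}\right)+\frac{L_*}{\mu_*}\log\left(\frac\delta\epsilon\right).
\]
If $f$ is also $\mu$-strongly convex on $\R^d$, the first term can be replaced by $(L/\mu)\log(\Delta_0/\delta)$.
\end{corollary}

\section{Greedy Coordinate Descent}\label{sec:cd}

The argument is not tied to the gradient direction. Greedy coordinate descent picks $j$ to maximize $|\nabla_jf(w_t)|$ and minimizes $f$ exactly in that coordinate. As in \citet{nutini}, assume that $f$ is $\mu_1$-strongly convex in the $1$-norm. The minimization that gave \eqref{eq:pl} now gives $\frac12\norm{\nabla f(w_t)}_\infty^2\ge\mu_1\Delta_t$. Assume also the coordinate-wise form of glocal smoothness: with $\Lambda$ as in \eqref{eq:twolevel}, $|\nabla_jf(x)-\nabla_jf(y)|\le\Lambda(v)\norm{x-y}$ whenever $x$ and $y$ differ only in coordinate $j$ and $f(x),f(y)\le f_*+v$.

In Lemma~\ref{lem:progress}, take $\phi(s)=f(w_t-s\operatorname{sign}(\nabla_jf(w_t))e_j)-f_*$ and let $r$ be its minimizer. Then $\phi'(0)=-\norm{\nabla f(w_t)}_\infty$ and \eqref{eq:slope} still holds, so we obtain \eqref{eq:progress} in the $\infty$-norm. Section~\ref{sec:proof} then gives the bound of Theorem~\ref{thm:main} with $\mu_1$ in place of $\mu$. This is the greedy result of \citet[Section~6.1]{fox}.

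\section{Conclusion}

The glocal complexity of GD(LO) follows from one inequality: half the squared gradient norm is at most the integral of the smoothness constant over the function values that the step passes through. Our proof of it depends on the line search doing at least as well as the first point where the slope vanishes. It therefore does not replace the analyses of Armijo, Polyak, AdGD, stochastic, or accelerated steps in \citet{fox}. It would be interesting to know which of those methods have an equally direct bound by an integral over function values.

\appendix

\section{Progress without Convexity}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose that $\Delta_T>\epsilon$ and fix $t<T$. By \eqref{eq:G}, $g=\nabla f(w_t)$ is non-zero. Define $\phi$ as in Lemma~\ref{lem:progress}, and let $r$ be the first positive zero of $\phi'$, with $r=\infty$ if there is none. On $[0,r)$ we have $\phi'<0$ and $0<\phi\le\Delta_0$, so \eqref{eq:slope} holds there and $\phi'$ is $\Lambda(\Delta_0)$-Lipschitz. For $0<b<r$, integrating over $[0,b]$ as before gives
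\[
\tfrac12\norm{g}^2-\tfrac12\phi'(b)^2\le\int_{\phi(b)}^{\Delta_t}\Lambda(v)\,dv\le\int_{\Delta_{t+1}}^{\Delta_t}\Lambda(v)\,dv,
\]
where the last step uses $\Delta_{t+1}\le\phi(b)$, from \eqref{eq:gd}. The infimum of $\phi'(b)^2$ over $0<b<r$ is zero. This follows from continuity if $r<\infty$, and from $\phi\ge0$ if $r=\infty$. Hence \eqref{eq:progress} holds.

By \eqref{eq:G} we have $\frac12\norm{g}^2\ge G(v)$ for all $v\in[\Delta_{t+1},\Delta_t]$. Dividing \eqref{eq:progress} by $\frac12\norm{g}^2$ therefore gives $1\le\int_{\Delta_{t+1}}^{\Delta_t}\Lambda/G$, and summing gives $T\le\int_{\Delta_T}^{\Delta_0}\Lambda/G$. As the integrand is positive and $\Delta_T>\epsilon$, we conclude that $T<\int_\epsilon^{\Delta_0}\Lambda/G$.
\end{proof}

\section{Logistic Regression Bound}

\begin{proof}[Proof of Corollary~\ref{cor:logistic}]
We first rederive the smoothness estimate of \citet[Lemma~3]{fox}. Let $f_i(w)\ge0$ be the $i$th term of the loss and put $q_i=e^{-f_i(w)}$. Then $\nabla^2f(w)=X^\top DX$, where $D$ is diagonal and
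\[
0\le D_{ii}=q_i(1-q_i)\le\min\{\tfrac14,\,1-e^{-f_i(w)}\}\le\min\{\tfrac14,\,f(w)\}.
\]
The sublevel sets of $f$ are convex, so integrating the Hessian along segments proves \eqref{eq:profile} with $\Lambda(v)=\norm{X}^2\min\{\frac14,f_*+v\}$. Apply Theorem~\ref{thm:general} with $G(v)=\mu v$, and evaluate
\[
\int_\epsilon^{\Delta_0}\frac{\min\{\frac14,f_*+v\}}{v}\,dv=\int_\epsilon^m\left(\frac{f_*}{v}+1\right)dv+\int_m^{\Delta_0}\frac{dv}{4v}.\qedhere
\]
\end{proof}

\section{Locally Strongly Convex Objectives}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
We may assume $L_*\le L$, since replacing $L_*$ by $\min\{L,L_*\}$ only lowers the threshold. We apply Theorem~\ref{thm:general} with $\Lambda$ from \eqref{eq:twolevel}. To choose $G$, take any $v$ and $w$ with $\epsilon\le v\le f(w)-f_*\le\Delta_0$.

Suppose first that $v\le\delta$. Let $u=(w-w_*)/\norm{w-w_*}$, and choose $z=w_*+\rho u$ on the segment from $w_*$ to $w$ with $f(z)-f_*=v$, so that $\rho>0$. Local strong convexity gives $f_*\ge f(z)-\rho\iprod{\nabla f(z)}{u}+\mu_*\rho^2/2$. The slope of a convex function along a line is non-decreasing, so
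\[
\norm{\nabla f(w)}\ge\iprod{\nabla f(w)}{u}\ge\iprod{\nabla f(z)}{u}\ge\frac v\rho+\frac{\mu_*\rho}{2}\ge\sqrt{2\mu_*v}.
\]
Thus we can take $G(v)=\mu_*v$ on $[\epsilon,\delta]$.

For $v>\delta$, convexity gives $v\le f(w)-f_*\le\iprod{\nabla f(w)}{w-w_*}\le R\norm{\nabla f(w)}$, so we can take $G(v)=v^2/(2R^2)$ on $(\delta,\Delta_0]$. If $f$ is $\mu$-strongly convex, \eqref{eq:pl} allows $G(v)=\mu v$ on this interval instead. Integrating $\Lambda/G$ gives the two bounds.
\end{proof}

\end{document}
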